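# A Sample-Complexity Staircase for Simultaneous Tests on the Contextually Optimal Assortment

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic that adopts decision aids may want to test whether a property of the optimal toolkit holds for every patient. In the nonparametric contextual multinomial logit (MNL) model, the existing method inverts a simultaneous confidence band. We study how much better a test can do. We consider $n$ items with known, context-free, nearly evenly spaced utilities, twice-differentiable preferences with bounded ratios on $[0,1]^d$, and randomly sampled assortments. The null hypothesis confines the optimal expected utility to a union of short intervals. The alternative violates it by a margin on a fraction $\eta$ of contexts.

When the intervals and the margin span a bounded number of items, order $n^{2+\frac d4(1-\frac1{2k})}$ decisions suffice. Here $k$ is the least integer with $\eta\,T_k(\tau)^2>1$, where $T_k$ is the Chebyshev polynomial and $\tau$ compares the margin with the interval length. We prove a matching lower bound when $d<32k$, $\eta$ is not a point where $k$ jumps, and the hardest interval is interior to the attainable range. The optimal exponent is then a step function of $\eta$. In the same setting, inverting any uniformly valid level-$(1-\alpha)$ band takes at least order $n^{2+d/4}/\log n$ decisions to reach a fixed power above $\eta+\alpha$.

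**Keywords:** optimal assortment, minimax testing, confidence bands, moment matching, nonparametric statistics

## 1 Introduction

Hospitals license decision support tools for a whole clinic, although the tools that serve one patient best may not serve another. A natural audit asks whether some property of the best toolkit holds in every clinical context. Is the current toolkit optimal for all patients? Does one vendor always supply most of the optimal tools?

The paper *Nonparametric, Contextual Preference Estimation and Assortment Optimization* (henceforth NCPE) gives a framework for such questions. Clinicians choose among offered tools according to an MNL model whose preferences vary smoothly with a context $\mathbf x\in[0,1]^d$. The optimal assortment at $\mathbf x$ consists of the $\kappa^*(\mathbf x)$ items of highest utility. NCPE builds a simultaneous confidence band for $\kappa^*$ and rejects a claim when the band excludes it at some context.

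Such a rejection shows that the claim fails, and it also names a context where it fails. An auditor may need only the first conclusion. We show that this conclusion can be polynomially cheaper, and that its cost depends on the share $\eta$ of affected contexts through a sequence of jumps.

For a concrete case, take utilities $r_i=2-i/n$ and $j_0=\lfloor 2\sqrt n\rfloor$. We test whether $\kappa^*(\mathbf x)=j_0$ everywhere, against the alternative that $|\kappa^*(\mathbf x)-j_0|\ge2$ on a share at least $\eta$ of contexts. For $d<32$, under the assumptions of Section 2.4, the following numbers of decisions are necessary and sufficient up to constant factors.

| Share of affected contexts | Number of decisions |
|---|---|
| $1/9<\eta<1$ | $n^{2+d/8}$ |
| $1/289<\eta<1/9$ | $n^{2+3d/16}$ |
| $1/9801<\eta<1/289$ | $n^{2+5d/24}$ |

The table continues indefinitely, with exponents increasing to $2+d/4$. Band inversion pays this limiting exponent on every row, whenever the target power exceeds $\eta+\alpha$.

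### 1.1 Recent Literature

Shen et al. (2023) introduced inference on the optimal assortment without contexts. They observe that a property can be testable even when the assortment cannot be recovered. NCPE extends their procedure to contexts, using bootstrap theory that Wang et al. (2024) developed for contextual ranking. With $N$ decisions, its inferential theory assumes $n^3\log N\lesssim N^{\varepsilon}$ for some $\varepsilon<2/(4+d)$, and hence $N\gg n^{6+3d/2}$. It contains no power analysis or lower bound. We use its model but none of its theorems.

Our tools come from nonparametric testing. Ingster (1993) showed that testing a simple null can be easier than estimation. Lepski, Nemirovski and Spokoiny (1999) found the rates for estimating even $L_{2k}$ norms in white noise, and our factor $1-1/(2k)$ originates there. Ingster (2001) and Kania et al. (2025) use moment matching to study tolerant tests, in which one norm measures both hypotheses. Juditsky and Nemirovski (2002) show that one-sided constraints such as positivity are nearly as hard to test as the signal is to estimate.

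The duality between polynomials and matched moments is classical (Karlin and Studden, 1966). Its statistical uses include Cai and Low (2011) and Wu and Yang (2019). Brennan et al. (2020) exploit the difference between counting effects and identifying them in multiple testing.

In our problem no norm is given in advance. The null is a uniform constraint and the alternative is a share of contexts. The new point is that this share selects the necessary and sufficient polynomial degree. We establish this up to constants in a choice model with a growing number of unknown functions.

### 1.2 Contributions

**A test without a confidence band.** For nearly evenly spaced utilities and null sets made of short runs, we test by estimating the mean of a squared Chebyshev polynomial of the utility gap (Theorem 4.1). The test works in every fixed dimension and for margins that grow with $n$. A null with many runs incurs no multiplicity cost.

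**Lower bounds for all tests and for all bands.** Suppose the hardest run is interior to the attainable range. Then no test improves on ours by more than a constant factor, provided $d<32k$ and $\eta$ is not a jump point (Theorem 4.2). Naming a violating context with probability appreciably above $\eta$ is harder (Theorem 4.3). The gap therefore cannot be closed by constructing a better band.

### 1.3 Organization

Section 2 gives the model and hypotheses. Section 3 constructs the estimators. Section 4 states the upper and lower bounds and the testing procedure. Proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Decision Model

There are $n$ items and a no-choice option $0$. Write $\mathcal S_+=\mathcal S\cup\{0\}$. Each $\mathcal S\subseteq[n]$ enters the design $\mathcal E$ independently with probability $p$. For every $\mathcal S\in\mathcal E$ we observe $L$ independent pairs $(\mathbf X,Y)$. The context $\mathbf X$ has an unknown density $f$ on $\Omega=[0,1]^d$, and

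$$\mathbb P(Y=i\mid \mathbf X=\mathbf x)=\frac{u_i(\mathbf x)}{\sum_{j\in\mathcal S_+}u_j(\mathbf x)},\qquad i\in\mathcal S_+,\qquad u_i=e^{\theta_i}.$$

We write $m=2^np$ for the expected number of assortments and $N=mL$ for the expected number of decisions.

### 2.2 Utility and Optimal Assortment

The items have known utilities $r_1>\dots>r_n$, and option $0$ has utility zero. For $\mathbf u\in\mathbb R^{n+1}$ define

$$\Phi(t;\mathbf u)=\sum_{i=1}^n(r_i-t)_+u_i-tu_0,\qquad V(t;\mathbf u)=u_0+\sum_{i:\,r_i>t}u_i .$$

For positive $\mathbf u$, the function $\Phi$ decreases in $t$ with slope $-V$. Its root $R^*(\mathbf u)$ is the optimal expected utility, and $\Phi(r_j;\mathbf u)$ is the marginal utility gap $\Delta_j$ of NCPE. The smallest optimal assortment is $[\kappa^*]$, where $\kappa^*=\max\{j:\Delta_j<0\}$ (Talluri and van Ryzin, 2004; see Theorem 1 of Shen et al., 2023). Writing $R^*(\mathbf x)=R^*(\mathbf u(\mathbf x))$, we have for $j<n$

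$$\kappa^*(\mathbf x)=j\iff R^*(\mathbf x)\in J_j:=[r_{j+1},r_j). \tag{2.1}$$

We set $r_{n+1}=r_n-1/n$. This convention is harmless because Lemma 2.1 below gives $\kappa^*\asymp\sqrt n$. For $I\subseteq[n]$, put $J_I=\bigcup_{j\in I}J_j$.

### 2.3 Inference on Optimal Assortment

Let $\mathcal K_0,\mathcal K_1\subset[n]$ be nonempty and disjoint, and let $\eta\in(0,1)$. We test

$$H_0:\ \kappa^*(\mathbf x)\in\mathcal K_0\ \text{ for all }\mathbf x\in\Omega,\qquad H_1:\ \mathbb P\big(\kappa^*(\mathbf X)\in\mathcal K_1\big)\ge\eta .$$

The null is the simultaneous hypothesis of NCPE. The *risk* of a test is the sum of its worst-case type I and type II errors.

A *run* is a maximal set of consecutive integers in $\mathcal K_0$. For a run $I$, let $w_I$ be the length of $J_I$, and define

$$g_I=\operatorname{dist}(J_I,J_{\mathcal K_1}),\qquad \tau_I=1+\frac{2g_I}{w_I},\qquad g=\min_I g_I,\qquad \delta=g\sqrt n .$$

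We call a run *interior* if the midpoint of $J_I$ equals $R^*(v_0,1,\dots,1)$ for some $v_0\in[M^{-1/2},M^{1/2}]$. Here $M$ is the bound on preference ratios in Assumption 2.

Two examples use $r_i=2-i/n$. For these utilities, a run with endpoints $(2+o(1))\sqrt n$ has $v_0\to1$ and is interior.

- **A fixed toolkit.** Take $\mathcal K_0=\{j_0\}$ and $\mathcal K_1=\{j:|j-j_0|\ge2\}$, as in the introduction.
- **A vendor's share.** A vendor supplies the items $i\equiv2,3\pmod 4$. It holds a strict majority of $[j]$ exactly on $\mathcal K_0=\{j\equiv3 \bmod 4\}$, and a strict minority exactly on $\mathcal K_1=\{j\equiv1\bmod 4\}$.

In both examples $\delta=n^{-1/2}$, every run has $\tau_I=3$, and some run is interior.

### 2.4 Assumptions

**Assumption 1** (Design). $m\ge n\log n$.

**Assumption 2** (Contexts and preferences). The density satisfies $c_f\le f\le C_f$, where $0<c_f\le1\le C_f$. All first and second partial derivatives of $f$ and of each $\theta_i$ are bounded by $B>0$. Also $\mathbf 1^T\boldsymbol\theta=0$ and $u_i/u_j\le M$ for all $i,j\in[n]_+$, where $M>1$.

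**Assumption 3** (Utilities). The utilities do not depend on context, $1\le r_i\le C_r$, and $1/(C_rn)\le r_i-r_{i+1}\le C_r/n$.

**Assumption 4** (Short runs). $0<\delta\le1/\log n$, and $w_I\le C_wg$ for every run $I$.

Assumptions 1 and 2 are the setting of NCPE, with its condition number $c_\theta$ bounded. Worst cases are taken over all $(\boldsymbol\theta,f)$ satisfying Assumption 2. Assumptions 3 and 4 are additional. They imply $g\ge1/(C_rn)$, so $\delta\gtrsim n^{-1/2}$.

All statements are for sufficiently large $n$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed parameters such as $d,k,\tau,\eta,\alpha$ and the constants above. All $o(1)$ terms are uniform over the model.

**Lemma 2.1** (Linearization). Under Assumptions 3 and 4 there are constants $c_2>c_1>0$ such that every positive $\mathbf u$ with ratios at most $M$ has
$$R^*(\mathbf u)\in\mathcal R:=[r_1-c_2n^{-1/2},\ r_1-c_1n^{-1/2}].$$
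If $\operatorname{dist}(t,\mathcal R)\lesssim g$, then:

(a) $\#\{i:r_i>t\}\asymp\sqrt n$ and $t+\sum_i(r_i-t)_+\lesssim1$.

(b) $\Phi(t;\mathbf u)/V(t;\mathbf u)=\Upsilon\cdot(R^*(\mathbf u)-t)$ with $\Upsilon\asymp1$. Moreover $\Upsilon=1+O(\delta)$ when $|R^*(\mathbf u)-t|\lesssim g$.

See Section A for a proof. The lemma shows that $\delta$ is the relative change in preferences needed to move $R^*$ across the margin $g$.

## 3 Estimation

### 3.1 Preference Estimation

Let $\bar U=u_0+\frac12\sum_{i\ge1}u_i$, and rescale the preferences as
$$q_i(\mathbf x)=n f(\mathbf x)\,u_i(\mathbf x)/\bar U(\mathbf x).$$
This rescaling does not change $R^*$. By Assumption 2, each $q_i$ takes values in a fixed interval $[c_q,C_q]\subset(0,\infty)$ and has bounded first and second derivatives. Also $f=(q_0+\frac12\sum_{i\ge1}q_i)/n$.

Fix an integer $k\ge1$. Discard assortments with fewer than $n/4$ items. Assign each remaining assortment independently and uniformly to one of the folds $0,1,\dots,2k$.

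For $1/h\in\mathbb N$, divide $\Omega$ into cubes of side $h$. Let $\Pi_h(\mathbf x,\mathbf x')$ be the kernel of the $L_2$ projection onto functions that are affine on each cube. Within a fold, let $m_i$ count the assortments with $i\in\mathcal S_+$, and set

$$\widehat q_i(\mathbf x)=\frac{n}{Lm_i}\sum_{o\,\in\,\text{fold}}\mathbb 1\{Y_o=i\}\,\Pi_h(\mathbf x,\mathbf X_o).$$

The sum runs over the observations in the fold. We put $\widehat q_i=0$ if $m_i=0$.

**Lemma 3.1.** Let Assumptions 1 and 2 hold, and let $h\ge1/n$. With probability $1-o(1)$, the design and split are such that $m_i\gtrsim m$ for all items and folds, and the following hold conditionally on them.

(a) $\max_i\|\mathbb E\widehat q_i-q_i\|_\infty\lesssim h^2+1/n$.

(b) If $Nh^d\ge n\log n$, then with probability $1-o(1)$,
$$\max_i\|\widehat q_i-\mathbb E\widehat q_i\|_\infty\lesssim\sqrt{n\log n/(Nh^d)}.$$

See Section B.1 for a proof.

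### 3.2 Debiasing a Polynomial of the Gap

Fold $0$ provides a pilot $\widetilde{\mathbf q}$. It uses side length $1/\lceil(\log n)^{1/(2d)}\rceil$ and is clipped to $[c_q,C_q]$. Put $\widetilde f=(\widetilde q_0+\frac12\sum_{i\ge1}\widetilde q_i)/n$. Folds $j=1,\dots,2k$ provide estimates $\widehat{\mathbf q}^{(j)}$ with side length
$$h=1/\lceil(\epsilon\delta)^{-1/2}\rceil,$$
where $\epsilon\in(0,1]$ is a constant.

A *window* is a pair $(t,\omega)$ with $\operatorname{dist}(t,\mathcal R)\lesssim g$ and $\omega\asymp g$. For a window, define the normalized gap and its estimates by

$$G(\mathbf x)=\frac{\Phi(t;\mathbf q(\mathbf x))}{\omega V(t;\widetilde{\mathbf q}(\mathbf x))},\qquad \widehat G_j(\mathbf x)=\frac{\Phi(t;\widehat{\mathbf q}^{(j)}(\mathbf x))}{\omega V(t;\widetilde{\mathbf q}(\mathbf x))}.$$

Let $T_k$ be the Chebyshev polynomial, defined by $T_k(\cos s)=\cos ks$. Listing each of its zeros twice gives $T_k(z)^2=4^{k-1}\prod_{j=1}^{2k}(z-z_j)$. Our target and its estimator are

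$$\Lambda=\int_\Omega T_k(G)^2f,\qquad \widehat\Lambda=4^{k-1}\int_\Omega\widetilde f\ \prod_{j=1}^{2k}(\widehat G_j-z_j). \tag{3.1}$$

Using a different fold in each factor removes the bias that powers of a single noisy estimate would have.

**Theorem 3.2.** Let Assumptions 1–4 hold, and let $N\ge Kn\delta^{-2}h^{-d(1-1/(2k))}$ for a constant $K\ge1$. With probability $1-o(1)$, the design, split and pilot are such that $\max_i\|\widetilde q_i/q_i-1\|_\infty=o(1)$ and, conditionally on them, every window satisfies

$$|\mathbb E\widehat\Lambda-\Lambda|\le C\epsilon\,\Gamma^{2k},\qquad \operatorname{Var}(\widehat\Lambda)\le\frac CK\,\Gamma^{4k-2},\qquad \Gamma:=\big\|1+|G|\big\|_{L_{2k}(\Omega)}.$$

The constant $C$ does not depend on $\epsilon$ or $K$.

See Section B.2 for a proof. The estimates $\widehat G_j$ need not be consistent at any context.

## 4 Inference

### 4.1 Setup and Motivation

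For $\tau>1$ define

$$\eta_k(\tau)=T_k(\tau)^{-2},\qquad N_k=n\,\delta^{-2-\frac d2\left(1-\frac1{2k}\right)},\qquad N_\infty=n\,\delta^{-2-d/2}.$$

Then $1=\eta_0>\eta_1>\eta_2>\cdots$ and $\eta_k\to0$.

Center a window on a run. Up to small errors, $|G|\le1$ everywhere if $\kappa^*$ stays in that run, so $\Lambda\le1$. Under $H_1$ we have $|G|\ge\tau$ on a share $\eta$ of contexts, so $\Lambda\ge\eta\,T_k(\tau)^2$. Degree $2k$ therefore separates the hypotheses when $\eta>\eta_k$. The lower bound shows that when $\eta<\eta_{k-1}$, the two hypotheses can share all moments of degree below $2k$.

### 4.2 Inferential Theory

In the next three theorems, $\tau>1$, $\eta\in(0,1)$ and $\alpha\in(0,1)$ are fixed.

**Theorem 4.1** (Upper bound). Let Assumptions 1–4 hold. Suppose every run has $\tau_I\ge\tau$, and $\eta>\eta_k(\tau)$. There are tuning constants and a constant $C$ such that Algorithm 1 has risk at most $\alpha$ whenever $N\ge CN_k$.

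**Theorem 4.2** (Lower bound for all tests). Let Assumptions 1–4 hold. Suppose some interior run has $\tau_I\le\tau$, that $\eta<\eta_{k-1}(\tau)$, and that $d<32k$. There is $c>0$ such that every test has risk at least $1-\alpha$ whenever $N\le cN_k$.

**Theorem 4.3** (Lower bound for locating a violation). Let Assumptions 1–4 hold, and suppose some interior run has $\tau_I\le\tau$. For each $\epsilon_0>0$ there is $c>0$ such that the following hold whenever $N\le cN_\infty/\log(1/\delta)$.

(a) For every rule $\widehat{\mathbf x}$ that selects a context from the data, some model in $H_1$ has
$$\mathbb P\big(\kappa^*(\widehat{\mathbf x})\notin\mathcal K_0\big)\le\eta+\epsilon_0 .$$

(b) Let $[\widehat D_L,\widehat D_U]$ cover $\kappa^*$ simultaneously with probability at least $1-\alpha$ under every model. Consider the test that rejects when the band misses $\mathcal K_0$ at some point of a finite or countable grid. Its power is at most $\eta+\alpha+\epsilon_0$ at some model in $H_1$.

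See Sections C and D for the proofs. The rejection rule in (b) is that of Algorithm 3 in NCPE, here with an arbitrary valid band.

**Corollary 4.4** (The staircase). Let Assumptions 1–4 hold, and let $\min_I\tau_I=\tau$ be fixed and attained by an interior run. If $\eta_k(\tau)<\eta<\eta_{k-1}(\tau)$ and $d<32k$, then the number of decisions needed for any fixed risk in $(0,1)$ is of order $N_k$.

For a margin of a bounded number of items, $\delta\asymp n^{-1/2}$ and $N_k\asymp n^{2+\frac d4(1-\frac1{2k})}$. Since $T_1(3)=3$, $T_2(3)=17$ and $T_3(3)=99$, both examples of Section 2.3 follow the table in the introduction. Band inversion loses a factor of at least order $n^{d/(8k)}/\log n$ at any fixed power above $\eta+\alpha$.

Solving for the margin gives $\delta\asymp(n/N)^{2/(4+d-d/(2k))}$. This exponent may be compared with the estimation exponent $2/(4+d)$ in NCPE.

**Remark 4.5** (Theorem 4.3 has the right exponent). Suppose $N\ge CN_\infty\log n$. Lemma 3.1 with $h^2\asymp\epsilon\delta$ gives a clipped estimate of $\mathbf q$ with uniform error $O(\epsilon\delta)$, with probability $1-o(1)$. By Lemma 2.1, $|\Phi(R^*\pm g/3;\mathbf q)|\gtrsim\delta$, while the estimate changes $\Phi$ by $O(\epsilon\delta)$. For small $\epsilon$, the estimated root $\widehat R$ is therefore within $g/3$ of $R^*$ everywhere. The indices $j$ for which $J_j$ meets $[\widehat R-g/3,\widehat R+g/3]$ then cover $\kappa^*$, and they miss $\mathcal K_0$ wherever $\kappa^*\in\mathcal K_1$.

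**Remark 4.6** (Long runs allow no polynomial gain). Let $r_i=2-i/n$ and $i_0=\lfloor2\sqrt n\rfloor$. The claim that item $i_0$ belongs to every optimal assortment has $\mathcal K_0=\{i_0,\dots,n\}$. Take $\mathcal K_1=[i_0-2]$. Shrinking $\mathcal K_0$ to its first $w$ elements makes testing easier and gives $\tau=1+2/w$. For any $\eta<1$ and $k>d/32$, a large fixed $w$ has $\eta<\eta_{k-1}(\tau)$. Theorem 4.2 then shows that $n^{2+d/4-o(1)}$ decisions are needed, in every dimension. This agrees with what Juditsky and Nemirovski (2002) found for one-sided constraints.

### 4.3 Testing Procedure

The procedure tests each attainable run and rejects only if all of them fail. The rounding step merges nearby windows, which avoids a multiplicity cost.

---

**Algorithm 1** Chebyshev test of a simultaneous null

**Require:** data; utilities; $\mathcal K_0,\mathcal K_1$; constants $\eta,\tau,k$ with $\eta>\eta_k(\tau)$; a small constant $\epsilon$.

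1. Choose $\tau_0\in(1,\tau)$ with $\eta\,T_k(\tau_0)^2>1$. Set $b=(\tau-\tau_0)g/(3\tau^2)$.
2. For each run $I$ with $J_I\cap\mathcal R\neq\emptyset$, form a window. Let $t$ be the multiple of $b$ nearest to the midpoint of $J_I$. Let $\omega$ be the least multiple of $b$ that is at least $\max(w_I/2,\,g/\tau)+b$.
3. Compute $\widehat\Lambda$ by (3.1) for each distinct window.
4. **Output:** reject $H_0$ if every window has $\widehat\Lambda>\frac12\big(1+\eta\,T_k(\tau_0)^2\big)$.

---

## 5 Conclusion

For nearly evenly spaced utilities and null sets made of short runs, a simultaneous claim about the optimal assortment can be refuted with far fewer decisions than are needed to locate a violation. Under the conditions of Corollary 4.4, the optimal exponent is a step function of the share of affected contexts, with jumps at $T_k(\tau)^{-2}$.

Three cases remain open. At a jump point, our bounds only place the sample complexity between two adjacent steps. For $d\ge32k$ we have the upper bound but no matching lower bound. In our construction, variation in assortment size reveals higher moments of $u_0(\mathbf X)$, and $d<32k$ is what makes this information negligible. Finally, we do not treat context-dependent utilities.

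## References

Brennan, J., Vinayak, R. K., and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*. arXiv:2002.07297.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Mathematical Methods of Statistics* 2.

Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications* 45.

Juditsky, A., and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics* 30.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Karlin, S., and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

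Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

NCPE. *Nonparametric, Contextual Preference Estimation and Assortment Optimization*. Manuscript.

Shen, S., Chen, X., Fang, E. X., and Lu, J. (2023). Combinatorial inference on the optimal assortment in multinomial logit models. arXiv:2301.12254.

Talluri, K., and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50.

Wang, Z., Han, Y., Fang, E. X., Wang, L., and Lu, J. (2024). Confidence diagram of nonparametric ranking for uncertainty assessment in large language models evaluation. arXiv:2412.05506.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

# Supplementary Materials

## A Proof of Lemma 2.1

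Let $j(t)=\#\{i:r_i>t\}$ and $s=r_1-t$. For $0\le t<r_1$, Assumption 3 gives $ns/C_r\le j(t)\le1+C_rns$. Integrating,

$$\frac{ns^2}{2C_r}\le\sum_i(r_i-t)_+\le s+\frac{C_rns^2}{2}.$$

At $t=R^*$ the middle term lies in $[R^*/M,\,MR^*]$. The left inequality gives $s\lesssim n^{-1/2}$, so $R^*\ge1/2$. The right inequality then gives $s\gtrsim n^{-1/2}$. This proves $R^*\in\mathcal R$.

Because $g=o(n^{-1/2})$, every $t$ within $O(g)$ of $\mathcal R$ has $s\asymp n^{-1/2}$. Part (a) follows.

For (b), we have $\Phi(t;\mathbf u)=\int_t^{R^*}V(t';\mathbf u)\,dt'$. Thus $\Upsilon$ is the average of $V(t';\mathbf u)/V(t;\mathbf u)$ over $t'$ between $t$ and $R^*$. By (a) and the bound on ratios, this is of order one. An interval of length $O(g)$ contains $O(1+ng)=O(\delta\sqrt n)$ utilities, so on such an interval the ratio is $1+O(\delta)$. ∎

## B Proofs for Estimation

We use three elementary facts about $\Pi_h$. Its kernel vanishes unless both arguments lie in the same cube. The kernel is bounded by $Ch^{-d}$, so the projection is bounded on $L_\infty$. Since it reproduces affine functions, $\|\Pi_h\varphi-\varphi\|_\infty\lesssim h^2$ whenever $\varphi$ has bounded second derivatives.

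### B.1 Proof of Lemma 3.1

Fix a fold. It contains each $\mathcal S$ with $|\mathcal S|\ge n/4$ independently with probability $p/(2k+1)$. A Chernoff bound and Assumption 1 give $m_i\gtrsim m$ for all $i$, with probability $1-o(1)$.

Write $u(\mathcal S_+)=\sum_{l\in\mathcal S_+}u_l=\bar U(1+Z_{\mathcal S})$, where
$$Z_{\mathcal S}=\sum_{l\ge1}\varepsilon_l\frac{u_l}{2\bar U},\qquad \varepsilon_l=2\cdot\mathbb 1\{l\in\mathcal S\}-1 .$$
The coefficients $u_l/(2\bar U)$ are at most $M/n$ and sum to at most one. For a uniformly random $\mathcal S$ and any $i\in[n]_+$, it follows that
$$|Z_{\mathcal S}|\le1,\qquad \mathbb EZ_{\mathcal S}^2\le M/n,\qquad \big|\mathbb E[Z_{\mathcal S}\mathbb 1\{i\in\mathcal S_+\}]\big|\le M/n .$$
Also $\mathbb P(|\mathcal S|<n/4)\le e^{-n/8}$, and $1+Z_{\mathcal S}\ge1/(2M)$ when $|\mathcal S|\ge n/4$.

Put
$$B_{\mathcal S}=\mathbb 1\{i\in\mathcal S_+,\ |\mathcal S|\ge n/4\}\Big(\frac1{1+Z_{\mathcal S}}-1\Big).$$
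The identity $(1+Z)^{-1}-1=-Z+Z^2/(1+Z)$ gives
$$|B_{\mathcal S}|\lesssim1,\qquad |\mathbb EB_{\mathcal S}|\lesssim1/n,\qquad \mathbb EB_{\mathcal S}^2\lesssim1/n .$$

For fixed $i$ and $\mathbf x$, the sum of $B_{\mathcal S}$ over the fold is a sum of independent bounded variables. Its mean and variance are $O(m/n)$. By Bernstein's inequality it deviates from its mean by more than $C'm/n$ with probability at most $2e^{-cC'm/n}\le2n^{-cC'}$, for $C'\ge1$.

Choose $C'$ large and take a union bound over $i$ and a grid in $\Omega$ of mesh $1/n$. Each $B_{\mathcal S}$ is $O(1)$-Lipschitz in $\mathbf x$. Hence, with probability $1-o(1)$,
$$\psi_i(\mathbf x):=\frac1{m_i}\sum_{\mathcal S\in\text{fold}:\ i\in\mathcal S_+}\frac{1}{1+Z_{\mathcal S}(\mathbf x)}=1+O(1/n)$$
uniformly in $i$ and $\mathbf x$. Since $\mathbb E\widehat q_i=\Pi_h(q_i\psi_i)$, part (a) follows.

For (b), note that every choice probability in a retained assortment is at most $4M/n$. Thus $\widehat q_i(\mathbf x)$ is a sum of independent terms bounded by $Cn/(Nh^d)$, with total variance at most $Cn/(Nh^d)$. The error is affine on each cube, so it suffices to control its limits at the $2^d$ vertices of each cube. Bernstein's inequality and a union bound over these polynomially many points and over $i$ give (b). ∎

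### B.2 Proof of Theorem 3.2

We have $N\ge n\delta^{-2}\ge n\log^2n$. Lemma 3.1 therefore shows that the pilot has uniform error $o(1)$. In particular $\widetilde f=(1+o(1))f$.

Condition on the design, the split and the pilot. The functions $\widehat G_1,\dots,\widehat G_{2k}$ are then independent. By Lemma 2.1(a), $\omega V(t;\widetilde{\mathbf q})\asymp\delta$, so
$$\widehat G_j=\sum_ia_i\,\widehat q_i^{(j)},\qquad G=\sum_ia_i\,q_i,\qquad \sup_{\mathbf x}\sum_i|a_i(\mathbf x)|\lesssim1/\delta .$$

**Bias.** Lemma 3.1(a) and $n\delta\to\infty$ give
$$\|\mathbb E\widehat G_j-G\|_\infty\lesssim(h^2+1/n)/\delta\lesssim\epsilon .$$
By independence, the mean of $4^{k-1}\prod_j(\widehat G_j-z_j)$ is $T_k(G)^2+O\big(\epsilon(1+|G|)^{2k}\big)$. Integrating against $\widetilde f$ gives the bias bound.

**A supremum bound.** The function $F=\Phi(t;\mathbf q)/\delta$ satisfies $|F|\asymp|G|$ and $\|F-\Pi_hF\|_\infty\lesssim h^2/\delta\le1$. Hölder's inequality on a cube gives $\|\Pi_hF\|_\infty\lesssim h^{-d/(2k)}\|F\|_{2k}$. Therefore
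$$\big\|1+|G|\big\|_\infty\lesssim h^{-d/(2k)}\,\Gamma. \tag{B.1}$$

**Variance.** Let $\zeta_j=\widehat G_j-\mathbb E\widehat G_j$. Expanding the product,
$$\widehat\Lambda-\mathbb E\widehat\Lambda=\sum_{\emptyset\ne H\subseteq[2k]}\int b_H\prod_{j\in H}\zeta_j,$$
where $b_H$ is nonrandom and $|b_H|\lesssim(1+|G|)^{2k-|H|}$.

An observation $o$ in fold $j$ contributes
$$\gamma_o(\mathbf x)=a_{Y_o}(\mathbf x)\frac{n}{Lm_{Y_o}}\Pi_h(\mathbf x,\mathbf X_o)$$
to $\widehat G_j$. Define $\bar C_j(\mathbf x,\mathbf x')=\sum_o\mathbb E[\gamma_o(\mathbf x)\gamma_o(\mathbf x')]$. This kernel vanishes unless $\mathbf x$ and $\mathbf x'$ share a cube. Since choice probabilities are $O(1/n)$,
$$\bar C_j(\mathbf x,\mathbf x)\lesssim\sum_i\frac{a_i(\mathbf x)^2\,n}{Lm_ih^d}\lesssim\frac{n}{Nh^d\delta^2}\le\frac{h^{-d/(2k)}}{K}.$$
By Cauchy–Schwarz, the same bound holds for $|\bar C_j(\mathbf x,\mathbf x')|$.

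The covariance kernel of $\zeta_j$ equals $\bar C_j$ minus the positive semidefinite kernel $\sum_o\mathbb E\gamma_o(\mathbf x)\,\mathbb E\gamma_o(\mathbf x')$. Products of positive semidefinite kernels are positive semidefinite. Replacing each covariance kernel by $\bar C_j$ can therefore only increase the quadratic form. With $s=|H|$,
$$\mathbb E\Big(\int b_H\prod_{j\in H}\zeta_j\Big)^2\le\iint b_H(\mathbf x)b_H(\mathbf x')\prod_{j\in H}\bar C_j(\mathbf x,\mathbf x')\lesssim\frac{h^{d(1-s/(2k))}}{K^s}\int(1+|G|)^{4k-2s}.$$

If $s\ge k$, the last integral is at most $\Gamma^{4k-2s}$. If $s<k$, then (B.1) bounds it by $C\,\Gamma^{4k-2s}h^{-d(1-s/k)}$. In both cases the total power of $h$ is nonnegative. Since $s,K,\Gamma\ge1$, each term is at most $C\Gamma^{4k-2}/K$. There are fewer than $4^k$ terms. ∎

## C Proof of Theorem 4.1

**The windows.** Put $\omega_I=\max(w_I/2,\,g/\tau)$. The set $J_{\mathcal K_1}$ is at distance $w_I/2+g_I\ge\tau\omega_I$ from the midpoint of $J_I$. The window formed from $I$ has $\omega_I+b\le\omega\le\omega_I+2b$, and its center is within $b$ of that midpoint. The choice of $b$ gives $\tau\omega_I-b\ge\tau_0(\omega_I+2b)$. Hence
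$$J_I\subseteq[t-\omega,t+\omega],\qquad \operatorname{dist}(t,J_{\mathcal K_1})\ge\tau_0\,\omega. \tag{C.1}$$

By Assumption 4, $\omega\asymp g$ and $\operatorname{dist}(t,\mathcal R)\lesssim g$. Because of the rounding, only $O(1)$ distinct windows have centers in any interval of length $g$.

**Simultaneous accuracy.** For any constants $\epsilon$ and $K$, the condition $N\ge CN_k$ with $C$ large implies the sample-size condition of Theorem 3.2. Work on the event of that theorem.

Since $(1+|z|)^{2k}\asymp1+T_k(z)^2$, we have $\Gamma^{2k}\asymp1+\Lambda$. Chebyshev's inequality gives, for each window,
$$\mathbb P\big(|\widehat\Lambda-\mathbb E\widehat\Lambda|>\epsilon(1+\Lambda)\big)\lesssim\frac1{K\epsilon^2\Gamma^2}.$$

Let $\bar R=\int_\Omega R^*(\mathbf x)\,d\mathbf x$. By Lemma 2.1(b),
$$\Gamma\ge1+\|G\|_1\gtrsim1+|\bar R-t|/g .$$
The sum of $\Gamma^{-2}$ over all distinct windows is therefore bounded. With probability at least $1-C/(K\epsilon^2)-o(1)$, every window satisfies
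$$|\widehat\Lambda-\Lambda|\le C\epsilon(1+\Lambda). \tag{C.2}$$

**Under $H_0$.** The function $R^*$ is continuous, being a maximum of finitely many continuous expected utilities. Since $\Omega$ is connected, its range is an interval. By (2.1) this interval lies in $J_{\mathcal K_0}$, and hence in a single $J_I$, which meets $\mathcal R$. For the window of that run, (C.1) and Lemma 2.1(b) give $\|G\|_\infty\le1+o(1)$. Thus $\Lambda\le1+o(1)$.

**Under $H_1$.** Consider any window. Wherever $\kappa^*(\mathbf x)\in\mathcal K_1$, we have $|R^*(\mathbf x)-t|\ge\tau_0\omega$. Lemma 2.1(b) then gives $|G(\mathbf x)|\ge\tau_0-o(1)$: use $\Upsilon=1+O(\delta)$ up to a large constant multiple of $g$, and $\Upsilon\asymp1$ beyond it. Since $T_k(z)^2$ is nonnegative and increases with $|z|$ for $|z|\ge1$, every window has $\Lambda\ge\eta\,T_k(\tau_0)^2-o(1)$.

For sufficiently small $\epsilon$, (C.2) makes the decision correct in both cases. Taking $K$ large makes each error probability at most $\alpha/2$. ∎

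## D Proofs of the Lower Bounds

### D.1 A Family of Models

Let $I$ be an interior run with $\tau_I\le\tau$. Then $2g/(\tau-1)\le w_I\le C_wg$. Let $t_0=R^*(v_0,1,\dots,1)\in\mathcal R$ be the midpoint of $J_I$.

Fix $\epsilon\in(0,1/2)$, put $\tau'=(\tau+2\epsilon)/(1-\epsilon)$, and fix $A\ge\tau'$. Constants in this section may depend on $\epsilon$ and $A$. They do not depend on the constant $c\le1$ in the theorems. Set
$$\omega=(1-\epsilon)\frac{w_I}2,\qquad \delta'=\frac{\omega\,\#\{i:r_i>t_0\}}{t_0v_0}\asymp\delta .$$

**Moving the no-choice preference.** For $|\xi|\le A$, define
$$y=-\delta'\xi,\qquad v(\xi)=v_0\,\frac{1+y}{1-2v_0y/n},\qquad \mathbf u(\xi)=(v(\xi),1,\dots,1).$$
Then $\Phi(t_0;\mathbf u(\xi))=t_0(v_0-v(\xi))=(1+o(1))\,t_0v_0\delta'\xi$. Lemma 2.1(b) gives, uniformly in $|\xi|\le A$,
$$R^*(\mathbf u(\xi))=t_0+(1+o(1))\,\omega\xi .$$

Consequently $R^*(\mathbf u(\xi))\in J_I$ for $|\xi|\le1$. The set $J_{\mathcal K_1}$ contains a point within $(\tau+\epsilon)w_I/2$ of $t_0$. By the intermediate value theorem there is $\xi^*$ with
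$$1<|\xi^*|\le\tau',\qquad R^*(\mathbf u(\xi^*))\in J_{\mathcal K_1}.$$

**Bumps.** Take a smooth $\phi:[0,1]^d\to[0,1]$ that vanishes near the boundary and equals one on a set of volume at least $1-\epsilon$. Divide $\Omega$ into cubes $Q$ of side $h=1/\lfloor(C_1\delta)^{-1/2}\rfloor$, and let $\phi_Q$ be $\phi$ rescaled to $Q$.

Given amplitudes $\xi_Q\in[-A,A]$, use $f\equiv1$ and preferences $\mathbf u\big(\sum_Q\xi_Q\phi_Q(\mathbf x)\big)$, with the logarithms centered. Their first and second derivatives are $O(\delta/h^2)$. For a large constant $C_1\ge1$, these models satisfy Assumption 2.

If all $|\xi_Q|\le1$, the model is in $H_0$. If $\xi_Q=\xi^*$ on a fraction at least $\eta/(1-\epsilon)$ of the cubes, it is in $H_1$.

**Likelihood ratios.** For an assortment of size $s\ge1$, put $\pi_s=v_0/(v_0+s)$ and $\beta_s=\pi_s(1-2s/n)$. The no-choice probability is
$$\frac{v(\xi)}{v(\xi)+s}=\pi_s\,\frac{1+y}{1+\beta_sy}.$$
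Given $Y\neq0$, the choice is uniform on the assortment for every $\xi$. The likelihood ratio against $\xi=0$ is therefore
$$1+\chi\,\frac{\lambda_sy}{1+\beta_sy},\qquad \chi=\frac{\mathbb 1\{Y=0\}-\pi_s}{\sqrt{\pi_s(1-\pi_s)}},\qquad \lambda_s=(1-\beta_s)\sqrt{v_0/s}. \tag{D.1}$$
Under $\xi=0$, the variable $\chi$ has mean zero and variance one. We chose $v(\xi)$ so that (D.1) is exactly linear in $\xi$ when $s=n/2$.

**The design.** In both theorems, $m\le N\lesssim n^{2+d/4}$. Chernoff and union bounds show that, with probability $1-o(1)$, there are at most $2N$ observations and every sampled assortment has $\big||\mathcal S|-n/2\big|\le C\sqrt{n\log n}$. The law of the design is the same under all models, so we fix such a design. Then
$$|\lambda_s|\le\lambda:=Cn^{-1/2},\qquad |\beta_s|\le\beta:=Cn^{-3/2}\sqrt{\log n},\qquad |y|\le\bar y:=A\delta'. \tag{D.2}$$

### D.2 Matched Moments

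The following is a version of the classical Chebyshev–Markov extremal construction. One distant atom lets us match an additional odd moment.

**Lemma D.1.** Let $k\ge1$, $A>1$ and $\sigma>1$. There are probability measures $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-A,\sigma]$ with equal moments of orders $0,\dots,2k-1$, such that
$$\mu_1(\{\sigma\})\ge\frac{A-1}{A+\sigma}\,T_{k-1}(\sigma)^{-2}.$$

*Proof.* Let $s_0=-A$ and $s_{2k}=\sigma$. For $k\ge2$, let $s_j=-\cos\frac{(j-1)\pi}{2k-2}$ for $1\le j\le2k-1$. For $k=1$, let $s_1=0$. At these middle points, $T_{k-1}(s_j)^2$ equals one for odd $j$ and zero for even $j$.

The divided-difference weights $c_j=\prod_{l\ne j}(s_j-s_l)^{-1}$ annihilate all polynomials of degree at most $2k-1$. They are positive for even $j$ and negative for odd $j$. Let $\mu_1$ and $\mu_0$ be the normalized positive and negative parts of this signed measure. Their moments agree through order $2k-1$.

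The polynomial $(s+A)T_{k-1}(s)^2$ has degree $2k-1$ and vanishes at every atom of $\mu_1$ except $\sigma$. Hence
$$\mu_1(\{\sigma\})\,(\sigma+A)\,T_{k-1}(\sigma)^2=\int(s+A)\,d\mu_0\ge A-1. \qquad∎$$

### D.3 Proof of Theorem 4.2

**The priors.** Since $\eta<\eta_{k-1}(\tau)$, we can choose $\epsilon$ small and $A$ large so that
$$(1-\epsilon)^2\,\frac{A-1}{A+\tau'}\,T_{k-1}(\tau')^{-2}>\eta .$$

Apply Lemma D.1 with $\sigma=|\xi^*|$, reflecting both measures if $\xi^*<0$. Then mix each measure with an atom at zero of weight $\epsilon$, and call the results $\mu_0$ and $\mu_1$ again. Their moments still agree through order $2k-1$.

Under prior $a\in\{0,1\}$, draw the $\xi_Q$ independently from $\mu_a$. Prior $0$ is supported on $H_0$. Since $h^{-d}\to\infty$, prior $1$ gives $H_1$ probability $1-o(1)$. It remains to bound the total variation distance between the two mixtures.

**One cube.** Condition on the contexts, whose law is the same under both priors. Each mixture is then a product over cubes. For an observation $o$ in $Q$, write its likelihood ratio (D.1) as $1+\chi_o\ell_o(\xi_Q)$, where now $y=-\delta'\xi_Q\phi_Q(\mathbf X_o)$.

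Relative to $\xi_Q=0$, mixture $a$ has density $\int\prod_o(1+\chi_o\ell_o)\,d\mu_a$ on this cube. This density is at least $\epsilon$, because of the atom at zero. The products $\prod_{o\in O}\chi_o$ are orthonormal under $\xi_Q=0$. The chi-square divergence $D_Q$ between the two mixtures on $Q$ thus satisfies
$$D_Q\le\frac1\epsilon\sum_{O\ne\emptyset}\Big(\int\prod_{o\in O}\ell_o\ d(\mu_1-\mu_0)\Big)^2,$$
where $O$ ranges over sets of observations in $Q$.

Let $|O|=j$, and expand $\prod_{o\in O}\ell_o$ as a power series in $\xi_Q$. The series starts at degree $j$. By (D.2), its term of degree $j+l$ is bounded on $[-A,A]$ by
$$(\lambda\bar y)^j\binom{j+l-1}{l}(\beta\bar y)^l\le(2\lambda\bar y)^j(2\beta\bar y)^l .$$
Terms of degree below $2k$ integrate to zero. Since $2\beta\bar y\le1/2$, the integral is at most
$$4\,(2\lambda\bar y)^j\,(2\beta\bar y)^{(2k-j)_+}$$
in absolute value.

**All cubes.** The expected number of sets of $j$ observations in $Q$ is at most $(2Nh^d)^j/j!$. Averaging over contexts gives
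$$\mathbb E\sum_QD_Q\le\frac{16}{\epsilon h^d}\sum_{j\ge1}\frac{\rho^j}{j!}\,\vartheta^{(2k-j)_+},\qquad \rho=2Nh^d(2\lambda\bar y)^2,\quad\vartheta=(2\beta\bar y)^2 .$$

Because $h^d\asymp\delta^{d/2}$ and $N\le cN_k$, we have $\rho\le\bar\rho:=Cc\,\delta^{d/(4k)}$.

Next, $\vartheta\lesssim\delta^2n^{-3}\log n$ and $n^{-1}\lesssim\delta^2$. Hence $\vartheta=o(\delta^{a})$ for every fixed $a<8$. As $d<32k$, this gives $\vartheta\le\bar\rho$ for large $n$. This is the only use of the dimension restriction.

Since $\bar\rho\le1$, we conclude that
$$\mathbb E\sum_QD_Q\lesssim h^{-d}\bar\rho^{\,2k}\lesssim c^{2k}.$$

Kullback–Leibler divergence is additive over cubes and is bounded by the chi-square divergence. By Pinsker's inequality, the total variation distance is at most $Cc^k$. Allowing for the exceptional designs and for the draws outside $H_1$, every test has risk at least $1-Cc^k-o(1)$. A small $c$ completes the proof. ∎

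### D.4 Proof of Theorem 4.3

We may assume $\eta+\epsilon_0<1$. Let $\eta'=\eta+\epsilon_0/2$, choose $\epsilon$ with $(1-\epsilon)\eta'>\eta$, and take $A=\tau'$. Independently for each cube, set $\xi_Q=\xi^*$ with probability $\eta'$ and $\xi_Q=0$ otherwise. This prior gives $H_1$ probability $1-o(1)$.

**Part (a).** A context with $\kappa^*\notin\mathcal K_0$ must lie in a cube with $\xi_Q=\xi^*$. Let $\mathcal L_Q$ be the likelihood ratio of $\xi_Q=\xi^*$ against $\xi_Q=0$. The posterior factorizes over cubes, and
$$\mathbb P(\xi_Q=\xi^*\mid\text{data})=\frac{\eta'\mathcal L_Q}{1-\eta'+\eta'\mathcal L_Q}\le\eta'\max(1,\mathcal L_Q).$$
For any $a\ge2$, Jensen's inequality bounds the average success probability of any rule by
$$\eta'\,\mathbb E\max\big(1,\max_Q\mathcal L_Q\big)\le\eta'\Big(1+\sum_Q\mathbb E\mathcal L_Q^a\Big)^{1/a}. \tag{D.3}$$

Take $a=C_2\log(1/\delta)$, so that $a\delta\to0$. Let $\mathbb E_0$ denote expectation under $\xi_Q=0$, including over contexts. Each observation contributes a factor $1+Z$ to $\mathcal L_Q$, with $Z=0$ if its context is outside $Q$. By (D.1) and (D.2),
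$$\mathbb E_0Z=0,\qquad |Z|\lesssim\delta,\qquad \mathbb E_0Z^2\lesssim h^d\delta^2/n .$$
Taylor's formula gives $\mathbb E_0(1+Z)^{a'}\le1+Ca^2h^d\delta^2/n$ for $a'\in\{a,a+1\}$.

There are at most $2N$ independent observations, and $Nh^d\delta^2/n\lesssim c/\log(1/\delta)$. Therefore
$$\mathbb E\mathcal L_Q^a=(1-\eta')\,\mathbb E_0\mathcal L_Q^a+\eta'\,\mathbb E_0\mathcal L_Q^{a+1}\le\exp\Big(\frac{Cca^2}{\log(1/\delta)}\Big).$$

Since $1+h^{-d}\le\delta^{-d}$, the bound (D.3) is at most $\eta'\exp(d/C_2+CC_2c)$. Choose $C_2$ large and then $c$ small, so that this is below $\eta+3\epsilon_0/4$. The exceptional designs and the draws outside $H_1$ have probability $o(1)$. Some model in $H_1$ therefore has success probability at most $\eta+\epsilon_0$.

**Part (b).** Let $\widehat{\mathbf x}$ be the first grid point at which the band misses $\mathcal K_0$, or an arbitrary point if there is none. If the test rejects and the band covers, then $\kappa^*(\widehat{\mathbf x})\notin\mathcal K_0$. Hence
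$$\mathbb P(\text{reject})\le\mathbb P\big(\kappa^*(\widehat{\mathbf x})\notin\mathcal K_0\big)+\alpha,$$
and part (a) gives the claim. ∎
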